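# WORST-CASE CYCLE BOUNDS FOR ROW BY ROW METHODS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of cycles that row-by-row (RBR) methods need for semidefinite programming (SDP). For the maxcut relaxation, the original method of Wen, Goldfarb, Ma and Scheinberg can be slow. Started at the identity, with Schur complement parameter at most $3/4$, it stays below $4/5+o(1)$ of the optimum for $\Omega(n^{1/3})$ cycles on an explicit weighted graph with $n$ vertices. We then apply the same row updates to an equivalent problem of twice the order, and temporarily lock the rows whose multipliers drift. For every cost matrix $C$ and every feasible starting point, this method reaches error $\epsilon\sum_{i,j}|C_{ij}|$ in $O(\epsilon^{-4}\log^5(n/\epsilon))$ cycles. For graphs with nonnegative weights this is a relative error, and $\Omega(\log n)$ cycles are necessary for schemes of this form. The bound extends, with additive errors, to linearly constrained SDPs with bounded diagonal. For penalized nuclear norm matrix completion, locking alone gives relative error $\epsilon$ in $O(\kappa^4\epsilon^{-4}\log^5(n\kappa/\epsilon))$ cycles from the identity. Here $\kappa\ge1$ is the largest number of observations in a row or column, times the largest observed magnitude, divided by the penalty parameter.

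**Key words.** semidefinite programming, row by row method, block coordinate descent, iteration complexity, maximum cut, matrix completion

**AMS subject classifications.** 90C06, 90C22, 90C60, 68Q25

## 1. Introduction.

In this paper we study how the number of cycles of a row-by-row (RBR) method depends on the order of the semidefinite program (SDP) being solved. The method was introduced by Wen, Goldfarb, Ma and Scheinberg [16]. It optimizes one row and column at a time while keeping a Schur complement at least $\nu$, and a cycle is one pass over the rows. Its main application is

$$
p^*:=\min\{\langle C,X\rangle:\ X_{ii}=1,\ i=1,\dots,n,\ \ X\succeq0\}, \tag{1.1}
$$

which includes the maxcut relaxation [6]. In the experiments of [16], between 13 and 15 cycles gave a relative error below $10^{-2}$ on every graph tested, for $n$ from 1000 to 4000. The counts for matrix completion also grew very slowly. The convergence theory in [16] is asymptotic, and leaves open whether such behavior can be guaranteed.

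We show that it cannot be guaranteed for the original method, which may need $\Omega(n^{1/3})$ cycles to reach a fixed accuracy from the identity when $\nu\le3/4$. Our main result is that two changes give a guarantee on every instance of (1.1). We use two copies of each row, and we skip a row for a while if its Lagrange multiplier has changed too much. Every step that is taken is still the closed-form step of [16]. The resulting method is deterministic, computes no eigenvectors or factorizations, and reaches error $\epsilon\sum_{i,j}|C_{ij}|$ in $O(\epsilon^{-4}\log^5(n/\epsilon))$ cycles. For the penalized matrix completion problem of [16], skipping rows is the only change to the iteration. The bound there also depends polynomially on a regularization ratio $\kappa$.

Later work has concentrated on the factored form of the RBR step with $\nu=0$, known as block-coordinate maximization or the Mixing method [9, 15]. Wang, Chang and Kolter [15] prove asymptotic global convergence of a damped version, for generic costs, sufficient rank and a random start. Erdogdu, Ozdaglar, Parrilo and Vanli [4] prove global rates of convergence to stationary points. To guarantee near optimality they add Lanczos steps. At fixed relative accuracy on regular graphs, their bound on the number of cycles and Lanczos steps is linear in $n$ [4, Theorem 10]. We know of no published worst-case bound for a method of this family that is polylogarithmic in $n$. For alternating least squares in matrix completion, known rates concern stationarity [7] or assume incoherence and random sampling [8]. Randomized algorithms based on matrix exponentials solve (1.1) in nearly linear time at fixed accuracy [3, 12]. We use the error measure of [12], but we do not improve these running times.

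Our analysis starts from an alternative familiar from perturbed gradient descent [10]: either the objective improves, or the iteration is almost linear and amplifies any unstable direction. The difficulty is that a small relative improvement makes only *most* multipliers almost constant. Waiting until all of them are almost constant costs a factor of $n$. We instead lock the exceptional rows, borrowing a term from graph partitioning [5]. The central step is to prove that amplification survives arbitrary locking times, although the locked rows continue to act on the others.

**1.1. Preliminaries.** We write $S^n$ for the symmetric matrices of order $n$, $\|\cdot\|$ for the Euclidean or spectral norm, and $|C|_1:=\sum_{i,j}|C_{ij}|$. The coordinate vectors are $e_i$, and $A_{G,G}$ is the principal submatrix indexed by $G$. Arithmetic is exact, and constants in $O(\cdot)$ are absolute.

Let $X$ be the Gram matrix of $v_1,\dots,v_n$. A *row step* on row $i$ has a *coefficient vector* $a$, whose $i$-th entry is zero, and a *slack* $s\ge0$. It replaces $v_i$ by

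$$
v_i^+:=\sum_j a_jv_j+\sqrt s\,u, \tag{1.2}
$$

where $u$ is a unit vector orthogonal to all vectors used so far. The vectors serve only for the analysis. In the new matrix $X^+$, row $i$ has the off-diagonal entries of $Xa$ and the diagonal entry $a^\top Xa+s$, so $s$ is the generalized Schur complement. For every $y\in\mathbb R^n$, (1.2) gives

$$
y^\top X^+y=\widetilde y^\top X\widetilde y+s\,y_i^2,\qquad \widetilde y:=y+y_i(a-e_i). \tag{1.3}
$$

The steps of [16] for (1.1) have this form. With $g:=\sum_{j\ne i}C_{ij}v_j$, they set $a_j=-C_{ij}/d$ for $j\neq i$ and $s=1-\|g\|^2/d^2$, where

$$
d=\frac{\|g\|}{\sqrt{1-\nu}}\qquad\text{or}\qquad d=\frac{\sigma+\sqrt{\sigma^2+4\|g\|^2}}2. \tag{1.4}
$$

The first choice is Algorithm 2 of [16] and has slack $\nu$. The second is the step for a logarithmic barrier with parameter $\sigma>0$. If $g=0$, then $v_i^+=u$.

Section 2 introduces locking and proves that it yields a dual certificate. Section 3 contains the main theorem for (1.1). Section 4 treats general linear constraints and matrix completion, and section 5 proves the lower bounds.

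## 2. A row-by-row method prototype with locking.

Suppose that the rows are divided into two *sides*, and that the coefficient vector of every row is supported on the opposite side. A cycle consists of two *half-cycles*, which process the first side and then the second. We group the cycles into *epochs* of length $T+1$. The test in the following prototype will be specified for each problem.

> **Algorithm 1: One epoch of the RBR method with locking**
>
> 1. Perform an opening cycle on all rows and record its coefficient vectors. Let $G$ be the set of all rows.
> 2. Perform $T$ further cycles. On reaching a row $i\in G$, compute its coefficient vector and test whether it is close to the recorded data. If so, take the row step. Otherwise leave the row unchanged and remove it from $G$.

Rows outside $G$ are *locked* until the next epoch. The following theorem gives an approximate dual feasibility condition on the rows that remain in $G$.

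**Theorem 2.1.** *Let $A$ be a symmetric matrix with $A_{ij}=0$ whenever $i$ and $j$ lie on the same side. Consider $T$ consecutive cycles as above, which start at a positive semidefinite matrix, end at $X$, and use slacks of at least $\nu>0$. Assume the following.*

*1) A row omitted from one cycle is omitted from all later ones.*

*2) For each half-cycle, let $E$ have $i$-th column $a-Ae_i$ if row $i$ is updated with coefficient vector $a$, and zero otherwise. Then $\|E\|\le1/(8T)$.*

*Let $G$ be the set of rows updated in the last cycle. If $\epsilon\in(0,1]$ and*

$$
e^{\epsilon T}\ge4(1+\|A\|)\sqrt{T\|X\|/\nu}, \tag{2.1}
$$

*then $A_{G,G}\preceq(1+\epsilon)I$.*

*Proof.* Suppose that $\lambda:=\lambda_{\max}(A_{G,G})>1+\epsilon$. Number the half-cycles backwards in time by $k=1,\dots,K$, where $K:=2T$. Let $Q_k$ be the coordinate projector onto the rows updated in half-cycle $k$, and let $E_k$ be the corresponding matrix $E$. By 1), the range of $Q_k$ is contained in that of $Q_{k+2}$.

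Since $\lambda$ is the largest singular value of $Q_1AQ_2$, there are unit vectors $x_{-1}=Q_1x_{-1}$ and $x_0=Q_2x_0$ with $x_0^\top Ax_{-1}=\lambda$. Put $y_0:=(A-I)(x_{-1}+x_0)$ and define

$$
z_k:=Q_ky_{k-1},\qquad y_k:=y_{k-1}+(A+E_k-I)z_k,\qquad x_k:=x_{k-2}+z_k.
$$

Let $S_k:=\sum_{j=1}^k\|z_j\|^2$. The map $y_{k-1}\mapsto y_k$ is the composition of the maps $y\mapsto\widetilde y$ in (1.3) over half-cycle $k$. Applying (1.3) to all steps in reverse order therefore gives

$$
\nu S_K\le y_0^\top Xy_0\le2(1+\|A\|)^2\|X\|. \tag{2.2}
$$

We show that $x_k$ grows too fast for this to hold.

Both $x_{k-2}$ and $x_k$ lie in the range of $Q_k$, and by induction

$$
y_k=(A-I)(x_k+x_{k-1})+\sum_{j\le k}E_jz_j.
$$

Also $Q_ky_k=0$, because $(A+E_k)z_k$ is supported on the opposite side. Hence $p_k:=Q_kAx_{k-1}$ satisfies

$$
\|p_k-x_k\|\le\frac1{4K}\sum_{j\le k}\|z_j\|\le\sqrt{\frac{S_k}{16K}}. \tag{2.3}
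$$

Let $b_k:=x_k^\top Ax_{k-1}$ and $H_k:=2b_k-\|x_k\|^2-\|x_{k-1}\|^2$. For $k\ge1$ we have

$$
b_k=\langle x_k,p_k\rangle,\qquad b_{k-1}=\langle x_{k-2},p_k\rangle, \tag{2.4}
$$

so $H_k-H_{k-1}=\|z_k\|^2+2\langle z_k,p_k-x_k\rangle$. Summing and using (2.3) yields

$$
H_k\ge H_0+S_k-2\sqrt{KS_k}\sqrt{\frac{S_k}{16K}}=2(\lambda-1)+\frac{S_k}2>0.
$$

In particular $x_k\ne0$, and we may define $\rho_k$ by $b_k=(1+\rho_k)\|x_k\|\|x_{k-1}\|$. Since $H_k\le2\rho_k\|x_k\|\|x_{k-1}\|$, we obtain $\rho_k>0$ and

$$
\|p_k-x_k\|^2\le\frac{\rho_k}{4K}\|x_k\|\|x_{k-1}\|. \tag{2.5}
$$

The second identity in (2.4) gives $\|p_k\|\ge(1+\rho_{k-1})\|x_{k-1}\|$. The first gives $b_k\ge\|x_k\|\|p_k\|-\frac12\|p_k-x_k\|^2$. Together with (2.5), these imply $\rho_k\ge\rho_{k-1}-\rho_k/(8K)$. Since $\rho_0>\epsilon$,

$$
\rho_k\ge e^{-1/8}\epsilon\ge7\epsilon/8\qquad(0\le k\le K).
$$

Next, (2.4), (2.5) and the arithmetic-geometric mean inequality give

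$$
(1+\rho_k)\|x_{k-1}\|\le\|p_k\|\le\|x_k\|+\frac{\rho_k}4\|x_{k-1}\|+\frac1{4K}\|x_k\|.
$$

Because $1+21\epsilon/32\ge e^{\epsilon/2}$ on $[0,1]$, it follows that $(1+\frac1{4K})\|x_k\|\ge e^{\epsilon/2}\|x_{k-1}\|$. Thus $\|x_K\|\ge e^{\epsilon T-1/4}$.

Finally, let $\Lambda:=(1+\|A\|)\sqrt{T\|X\|/\nu}$. We have $\Lambda\ge1$, since $X_{ii}\ge\nu$ for $i\in G$. By (2.2),

$$
\|x_K\|\le1+\sqrt{KS_K}\le3\Lambda.
$$

Hence $e^{\epsilon T}\le3e^{1/4}\Lambda<4\Lambda$, which contradicts (2.1). □

## 3. The method for SDP with only diagonal element constraints.

The diagonal of $C$ contributes a constant to (1.1), so we assume that it is zero and that $C\ne0$. Define

$$
w_i:=\sum_j|C_{ij}|+\frac{|C|_1}n,\qquad B:=2\operatorname{Diag}(w)-C\succ0,\qquad \widehat B:=\begin{pmatrix}0&B\\B&0\end{pmatrix}.
$$

We work with the *doubled problem*

$$
F^*:=\max\{F(Z):=\langle\widehat B,Z\rangle:\ Z\in S^{2n},\ Z_{ii}=1,\ Z\succeq0\}, \tag{3.1}
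$$

whose sides are the first $n$ and the last $n$ rows. Set $w_{n+i}:=w_i$ and $\omega:=\sum_{i=1}^{2n}w_i=4|C|_1$. The passage from a positive semidefinite quadratic form to a bilinear one is standard; see, for example, [1].

**Lemma 3.1.** *Let $Z$ be feasible for (3.1), and let $X$ be the average of its two diagonal blocks. Then $X$ is feasible for (1.1), and $\langle C,X\rangle-p^*\le\frac12(F^*-F(Z))$.*

*Proof.* Feasibility is clear, and

$$
2\langle B,X\rangle-F(Z)=\left\langle\begin{pmatrix}B&-B\\-B&B\end{pmatrix},Z\right\rangle\ge0.
$$

If $X^*$ solves (1.1), the matrix with four blocks equal to $X^*$ shows that $F^*\ge2\langle B,X^*\rangle$. Now use $\langle C,X\rangle-p^*=\langle B,X^*-X\rangle$. □

Let $Z$ be the Gram matrix of unit vectors $v_j$. The step of [16] for the cost matrix $-\widehat B$ has slack $\nu$ and coefficient vector $\widehat Be_i/d_i$, where

$$
g_i:=\sum_j\widehat B_{ij}v_j,\qquad d_i:=\frac{\|g_i\|}{\sqrt{1-\nu}}.
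$$

Row $i$ of $\widehat B$ has one entry $2w_i$, and its other entries have absolute sum at most $w_i$. Hence, for $\nu\le7/16$,

$$
\sum_j|\widehat B_{ij}|\le3w_i,\qquad w_i\le\|g_i\|\le d_i\le4w_i. \tag{3.2}
$$

> **Algorithm 2: The RBR method with locking for problem (1.1)**
>
> Given $\epsilon\in(0,1]$, let $T$ be the least positive integer such that $e^{\epsilon T}\ge64\sqrt{nT/\nu}$, where $\nu:=10^{-7}\epsilon T^{-4}$.
>
> Starting from any feasible $Z$, repeat Algorithm 1 on (3.1). Let $\bar d_i$ be the value of $d_i$ in the opening cycle of the current epoch. Row $i$ passes the test if $|d_i-\bar d_i|\le d_i/(24T)$.
>
> After each epoch, let $X$ be the average of the diagonal blocks of $Z$.

Here $T=O(\epsilon^{-1}\log(n/\epsilon))$. If $C$ has $m$ nonzero entries, a cycle takes $O(n(m+n))$ operations.

**Theorem 3.2.** *Let $\Gamma:=10^5T^3$. For every $C$ and every feasible starting point, Algorithm 2 satisfies*

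$$
\langle C,X\rangle-p^*\le12\epsilon|C|_1
$$

*after $k$ epochs, whenever $k\ge(\Gamma+1)\ln(6/\epsilon)$. Thus $O(\epsilon^{-4}\log^4(n/\epsilon)\log(2/\epsilon))$ cycles suffice.*

*Proof.* Consider an epoch with initial value $F_0$, final value $F_1$ and final set $G$. We bound $F^*-F_1$ in terms of $F_1-F_0$.

Let $\bar D:=\operatorname{Diag}(\bar d)$ and $A:=\bar D^{-1/2}\widehat B\bar D^{-1/2}$. By (3.2), $\|A\|\le3$. The scaled vectors $\bar d_i^{1/2}v_i$ undergo row steps with coefficient vectors $(\bar d_i/d_i)Ae_i$ and slacks $\nu\bar d_i\ge\nu|C|_1/n$. Their Gram matrix has trace at most $16|C|_1$, and the test ensures that $\|E\|\le1/(8T)$. By the choice of $T$, Theorem 2.1 applies and gives $\widehat B_{G,G}\preceq(1+\epsilon)\bar D_{G,G}$. Feasible matrices have entries in $[-1,1]$, so

$$
F^*\le(1+\epsilon)\sum_i\bar d_i+6\sum_{i\notin G}w_i. \tag{3.3}
$$

For a single step, $\langle g_i,v_i^+\rangle=(1-\nu)d_i$ and $\langle g_i,v_i\rangle=d_i\langle v_i^+,v_i\rangle$. Therefore

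$$
F(Z^+)-F(Z)=d_i\left(\|v_i^+-v_i\|^2-2\nu\right).
$$

Let $\Psi$ be the sum of $w_i\|v_i^+-v_i\|^2$ over all steps of the epoch, and put $\eta:=16\nu\omega T$. The terms $2\nu d_i$ sum to at most $\eta$. Hence

$$
\Psi\le F_1-F_0+\eta, \tag{3.4}
$$

and $F\le F_1+\eta$ throughout the epoch. After each half of the opening cycle, $F$ equals $2(1-\nu)$ times the sum of $\bar d_i$ over the side just updated. Averaging these two values gives

$$
(1-\nu)\sum_i\bar d_i\le F_1+\eta. \tag{3.5}
$$

It remains to bound the weight of the locked rows. Let $\ell_j$ be the total distance traveled by $v_j$ during the epoch. Each row takes at most $2T$ steps, so $\sum_jw_j\ell_j^2\le2T\Psi$. When row $i$ fails the test, $\|g_i\|$ differs from its value in the opening cycle by more than $w_i/(24T)$. Thus

$$
\frac{w_i}{24T}\le\sum_j|\widehat B_{ij}|\ell_j\le\Big(3w_i\sum_j|\widehat B_{ij}|\ell_j^2\Big)^{1/2}.
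$$

Squaring, dividing by $w_i$ and summing over the locked rows, we obtain

$$
\sum_{i\notin G}w_i\le5184\,T^2\sum_jw_j\ell_j^2\le10368\,T^3\Psi. \tag{3.6}
$$

Combining (3.3)–(3.6) and using the value of $\nu$ gives

$$
F^*-F_1\le4(\epsilon+\nu)\omega+(\Gamma+1)\eta+\Gamma(F_1-F_0)\le5\epsilon\omega+\Gamma(F_1-F_0).
$$

Equivalently,

$$
F^*-F_1-5\epsilon\omega\le\frac{\Gamma}{\Gamma+1}\,(F^*-F_0-5\epsilon\omega).
$$

Initially $F^*-F\le6\omega$, by (3.2). After $k\ge(\Gamma+1)\ln(6/\epsilon)$ epochs we therefore have $F^*-F\le6\epsilon\omega=24\epsilon|C|_1$. Lemma 3.1 completes the proof. □

**Remark 3.3.** For a graph with nonnegative weights, let $C$ be one quarter of the weighted adjacency matrix. The relaxed cut value is $|C|_1-\langle C,X\rangle$, and its maximum is at least $|C|_1$. Theorem 3.2 then gives relative error $12\epsilon$, regardless of the degrees or the spread of the weights.

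**Remark 3.4.** The right-hand side of (3.3) is known at the end of each epoch, so the method certifies its own accuracy without computing an eigenvalue. If no row is locked, the iterates are exactly those of Algorithm 2 of [16] on (3.1). A full half-cycle with $\nu=0$ is a step of the generalized power method [11].

## 4. RBR methods for SDP with other linear constraints.

A pure RBR method can stall when the constraints couple different rows [16, section 4]. We consider two ways of moving such constraints into the objective.

**4.1. General constraints with a bounded diagonal.** The standard multiplicative weights scheme [2] extends Theorem 3.2 to arbitrary linear constraints, and every row step remains in closed form. Equations can be written as pairs of inequalities, and an objective can be handled by bisection.

**Corollary 4.1.** *Let $\epsilon\in(0,1]$, and let $A^{(1)},\dots,A^{(m)}\in S^n$ satisfy $|A^{(l)}|_1\le1$. Suppose that some $X\succeq0$ with diagonal at most one satisfies $\langle A^{(l)},X\rangle\le b_l$ for all $l$. Then $J:=\lceil\epsilon^{-2}\ln(2m)\rceil$ runs of Algorithm 2, on instances of (1.1) of order $2n$, produce $X\succeq0$ with diagonal at most one and $\langle A^{(l)},X\rangle\le b_l+15\epsilon$ for all $l$.*

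*Proof.* Let $P:=\frac12(I\ \ I)$. Every vector in the unit ball is the midpoint of two unit vectors, after adding a dimension if necessary. Hence the matrices $PYP^\top$, with $Y\succeq0$ of unit diagonal, are exactly the positive semidefinite matrices with diagonal at most one. Also $|P^\top AP|_1=|A|_1$.

We may assume that $|b_l|\le1$, so the residuals $r_l(X):=\langle A^{(l)},X\rangle-b_l$ lie in $[-2,2]$. In run $t$, choose probabilities $\pi_l$ proportional to $\exp(\epsilon\sum_{s<t}r_l(X^s))$ and use the cost matrix $P^\top(\sum_l\pi_lA^{(l)})P$. Theorem 3.2 yields $X^t=PY^tP^\top$ with $\sum_l\pi_lr_l(X^t)\le12\epsilon$. By Hoeffding's lemma, $\sum_l\pi_le^{\epsilon r_l(X^t)}\le e^{14\epsilon^2}$. Multiplying these inequalities gives

$$
\epsilon\sum_{t=1}^Jr_l(X^t)\le\ln m+14\epsilon^2J
$$

for every $l$. The average of the $X^t$ has the required properties. □

**4.2. Matrix completion.** Suppose that some entries of a $p\times q$ matrix are observed, at least one in each row and column, and let $n:=p+q$. We regard the observed positions $\Omega$ as the edges of a bipartite graph on $n$ vertices, with maximum degree $\Delta$. The datum on edge $ij$ is $M_{ij}=M_{ji}$. The inner loop of Algorithm 5 of [16] minimizes

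$$
f(X):=\operatorname{Tr}X+\frac1{2\mu}\sum_{ij\in\Omega}(X_{ij}-M_{ij})^2,\qquad X\succeq0, \tag{4.1}
$$

where each edge is counted once. This is the SDP form of least squares regularized by twice the nuclear norm. Let $f^*$ be its optimal value. After scaling $X$, $M$ and $\mu$ together, we assume that $\max|M_{ij}|=1$. We also assume that $\kappa:=\Delta/\mu\ge1$, since otherwise $\nabla f(0)\succeq0$ and $X=0$ is optimal.

Let $\alpha$ be the set of neighbors of $i$, and put $b:=(M_{ij})_{j\in\alpha}$. The step in Lemma 4.1 of [16] is the row step with slack $\nu$ and coefficient vector

$$
a=(2\mu I+X_{\alpha,\alpha})^{-1}b, \tag{4.2}
$$

extended by zeros. It is supported on the opposite side, so no doubling is needed.

> **Algorithm 3: The RBR method with locking for problem (4.1)**
>
> Given $\epsilon\in(0,1/4]$, let $T$ be the least positive integer such that $e^{\epsilon T}\ge6\kappa\sqrt{n\kappa T/\nu}$, where $\nu:=\epsilon/(300n^2\kappa^4T^4)$.
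>
> Starting from $X=I$, repeat Algorithm 1 with the steps (4.2). Let $\bar a^{(i)}$ be the coefficient vectors of the opening cycle, and let $A$ be the symmetric part of the matrix with these columns. Row $i$ passes the test if $\|a-Ae_i\|\le1/(8T\sqrt\Delta)$.

**Theorem 4.2.** *For every observation pattern and all data normalized as above, Algorithm 3 reaches $f(X)\le(1+5\epsilon)f^*$ within $O(\kappa^4\epsilon^{-4}\log^5(n\kappa/\epsilon))$ cycles.*

*Proof.* For a symmetric matrix $Y$ supported on $\Omega$, define the concave function

$$
h(Y):=\sum_{ij\in\Omega}(2Y_{ij}M_{ij}-2\mu Y_{ij}^2).
$$

The inequality $t^2/(2\mu)\ge2yt-2\mu y^2$ gives $f(X)\ge h(Y)+\langle I-Y,X\rangle$. Hence

$$
h(Y)\le f^*\qquad\text{if }Y\preceq I. \tag{4.3}
$$

Taking $Y_{ij}=M_{ij}/(2\Delta)$ on a single edge with $|M_{ij}|=1$ shows that $f^*\ge1/(2\Delta)\ge1/(2n)$.

Consider a step on row $i$, and let $V$ have the rows $v_j^\top$, $j\in\alpha$. The part of $f$ that depends on $v_i$ is $\phi(v):=\|v\|^2+\|Vv-b\|^2/(2\mu)$. Its minimizer is $v^\circ=V^\top a$, and

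$$
b-Vv^\circ=2\mu a,\qquad\phi(v^\circ)=a^\top b,\qquad\|a\|\le\frac{\sqrt\Delta}{2\mu},\qquad\|v^\circ\|^2\le\frac{\kappa}8. \tag{4.4}
$$

Expanding $\phi$ about $v^\circ$ gives

$$
f(X)-f(X^+)+2\nu=\|v_i^+-v_i\|^2+\frac1{2\mu}\|V(v_i^+-v_i)\|^2. \tag{4.5}
$$

Fix an epoch with initial and final values $f_0$ and $f_1$. Let $\Psi$ be the sum of the right-hand sides of (4.5) over its steps, and put $\eta:=4nT\nu$. Then $\Psi\le f_0-f_1+\eta$, and $f\ge f_1-\eta$ throughout the epoch.

By the Cauchy–Schwarz inequality, a matrix supported on $\Omega$ has norm at most $\sqrt\Delta$ times its largest column norm. Thus $\|E\|\le1/(8T)$ and $\|A\|\le\kappa/2$. By (4.4), $\|X\|\le n\kappa$. Theorem 2.1 therefore gives $A_{G,G}\preceq(1+\epsilon)I$.

Let $L$ be the number of locked rows. Each term of $h$ is at most $1/(2\mu)$, so setting the locked rows and columns of $A$ to zero lowers $h$ by at most $L\kappa/2$. Divide the resulting matrix by $1+\epsilon$ and apply (4.3). Since $h$ is concave and $h(0)=0$, we obtain

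$$
h(A)\le(1+\epsilon)f^*+L\kappa/2. \tag{4.6}
$$

We next bound $h(A)$ from below. Let $X'$ and $X''$ be the iterates after the two halves of the opening cycle. Let $Y'$ and $Y''$ have the entries $(M_{ij}-X'_{ij})/(2\mu)$ and $(M_{ij}-X''_{ij})/(2\mu)$ on $\Omega$, and zeros elsewhere. By (4.4), $\bar a^{(i)}$ equals $Y'e_i$ on the first side and $Y''e_i$ on the second. Hence $A=(Y'+Y'')/2$. For each step, (4.4) also gives

$$
2a^\top b-2\mu\|a\|^2=\phi(v_i^+)+\|v_i^+\|^2-2\nu.
$$

Let $t_1$ be the common trace of the first diagonal block of $X'$ and $X''$, and let $t_2',t_2''$ be the traces of their second blocks. Summing over each side yields

$$
h(Y')=f(X')+t_1-t_2'-2p\nu,\qquad h(Y'')=f(X'')+t_2''-t_1-2q\nu.
$$

Young's inequality gives $t_2'\le(1+2\epsilon)t_2''+(1+\frac1{2\epsilon})\Psi$, and $t_2''\le f(X'')$. By concavity,

$$
h(A)\ge(1-\epsilon)f_1-\Psi/\epsilon-2\eta. \tag{4.7}
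$$

To bound $L$, compare $V$ and $a$ at a failed test with their values $\bar V$ and $\bar a$ for the same row in the opening cycle. From (4.2),

$$
a-\bar a=(2\mu I+VV^\top)^{-1}\left[V(\bar V-V)^\top\bar a+(\bar V-V)\bar V^\top\bar a\right].
$$

Since $\|(2\mu I+VV^\top)^{-1}V\|\le(8\mu)^{-1/2}$, (4.4) implies

$$
\|a-\bar a\|^2\le\frac\Delta{8\mu^3}\|V-\bar V\|^2\le\frac\Delta{8\mu^3}\sum_{j\in\alpha}\ell_j^2,
$$

where $\ell_j$ is the distance traveled by $v_j$ in the epoch. As $\sum_j\ell_j^2\le2T\Psi$, these quantities sum to at most $\kappa^2T\Psi/(4\mu)$ over the locked rows. Moreover, the last term of (4.5) gives

$$
\sum_i\|\bar a^{(i)}-Ae_i\|^2=\tfrac14\|Y'-Y''\|_F^2\le\frac\Psi{4\mu}.
$$

Each failed test has $\|a-Ae_i\|^2>1/(64T^2\Delta)$. Hence $L/(64T^2\Delta)\le\kappa^2T\Psi/\mu$, that is, $L\le64\kappa^3T^3\Psi$.

Put $\Gamma:=33\kappa^4T^3$. We have $T\ge1/\epsilon$ and $(\Gamma+2)\eta\le\epsilon/(2n)\le\epsilon f^*$. Thus (4.6) and (4.7) give

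$$
(1-\epsilon)f_1\le(1+2\epsilon)f^*+\Gamma(f_0-f_1).
$$

Since $(1+2\epsilon)/(1-\epsilon)\le1+4\epsilon$, it follows that

$$
f_1-(1+4\epsilon)f^*\le\frac\Gamma{\Gamma+1-\epsilon}\left(f_0-(1+4\epsilon)f^*\right).
$$

Finally, $f(I)\le2n\kappa$ and $f^*\ge1/(2n)$, so $O(\Gamma\log(n\kappa/\epsilon))$ epochs suffice. Each has $T+1=O(\epsilon^{-1}\log(n\kappa/\epsilon))$ cycles. □

## 5. Lower bounds.

We now show that the original method has no polylogarithmic cycle bound, and that the dependence on $n$ in Theorem 3.2 cannot be removed.

**5.1. The original method.** Let $\theta:=2\pi/n$, and give the complete graph the weights

$$
C_{ij}:=2-\cos\theta(i-j)\in[1,3]. \tag{5.1}
$$

We keep the diagonal $C_{ii}=1$, which does not affect the steps. The relaxed cut value is

$$
\operatorname{cut}(X):=\frac14\sum_{i,j}C_{ij}(1-X_{ij})=\frac{n^2}2-\frac14\langle C,X\rangle.
$$

The feasible matrix $X_{ij}=\cos\theta(i-j)$ has value $5n^2/8$ for $n\ge3$. To approach this value, the vectors must develop a large first Fourier component. We show that the cyclic order mainly rotates this component. A related slowdown for convex quadratics is analyzed by Sun and Ye [14].

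**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property for all large $n$. Apply the steps (1.4) to the cost matrix (5.1), in the cyclic order $1,\dots,n$, starting from $X=I$. At each step use any $\nu\in[0,3/4]$ or any $\sigma\in(0,n^{1/3}]$. Then, throughout the first $\lfloor cn^{1/3}\rfloor$ cycles,*

$$
\operatorname{cut}(X)\le n^2/2+O(n^{5/3}),
$$

*which is at most $4/5+o(1)$ of the optimal value.*

*Proof.* Let $u_{1-n},\dots,u_0$ be the initial orthonormal vectors, and let $u_t$ be the unit vector produced by step $t\ge1$. Put $g_t:=\sum_{j=1}^{n-1}(2-\cos\theta j)u_{t-j}$. If $g_t\ne0$, then $u_t+g_t/d_t$ is orthogonal to all earlier vectors, where

$$
0<d_t\le2\|g_t\|+n^{1/3}. \tag{5.2}
$$

We first derive a linear recurrence. For $t\ge0$, with sums over $0\le j<n$, define

$$
m_t:=\sum_ju_{t-j},\qquad a_t:=\sum_j\cos(\theta j)u_{t-j},\qquad b_t:=\sum_j\sin(\theta j)u_{t-j}.
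$$

After step $t$,

$$
\langle C,X\rangle=2\|m_t\|^2-\|a_t\|^2-\|b_t\|^2. \tag{5.3}
$$

Let $\tau:=1-\cos\theta$, $r_t:=2m_t-a_t$ and $s_t:=\tau a_t+(\sin\theta)b_t$. For $t\ge1$ we have $r_t=g_t+u_t$. With $\delta_t:=u_t-u_{t-n}$, the addition formulas give

$$
m_t=m_{t-1}+\delta_t,\qquad a_t=a_{t-1}-s_{t-1}+\delta_t,\qquad s_t=\tau(a_t+a_{t-1})+(1-\tau)s_{t-1}.
$$

Consequently,

$$
\delta_t=r_t-r_{t-1}-s_{t-1}, \tag{5.4}
$$

and the pair of vectors $\xi_t:=(a_t-r_t,\ s_t/\sqrt\tau)$ satisfies

$$
\xi_t=U\xi_{t-1}+\begin{pmatrix}0\\ \sqrt\tau\,(r_t+r_{t-1})\end{pmatrix},\qquad U:=\begin{pmatrix}1&-2\sqrt\tau\\2\sqrt\tau&1-3\tau\end{pmatrix}. \tag{5.5}
$$

The matrix $U$ differs by $O(n^{-2})$ from the rotation through $\sqrt2\,\theta$. Thus $\|U^j\|=O(1)$ for $0\le j\le2n^2$. Also, $U^n$ tends to the rotation through $2\pi\sqrt2$, so $\|(I-U^n)^{-1}\|=O(1)$. Summing a geometric series gives

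$$
\|U^j+U^{j+n}+\dots+U^{j+Ln}\|=O(1)\qquad(j,L\ge0,\ \ j+Ln\le n^2). \tag{5.6}
$$

To control the forcing term in (5.5), we decompose $u_t$. Define

$$
\beta_t:=\frac{m_0-r_0}n\quad(-n<t\le0),\qquad P_t:=\sum_{j=1-n}^t(u_j-\beta_j)\quad(-n\le t\le0),
$$

so that $P_{-n}=0$ and $P_0=r_0$. For $t\ge1$, put $\beta_t:=\beta_{t-n}-s_{t-1}$ and $P_t:=P_{t-n}+r_t$. Induction using (5.4) shows that

$$
u_t=\beta_t+P_t-P_{t-1}\qquad(t>-n). \tag{5.7}
$$

Let $R:=3\sqrt n$. Initially $\|P_t\|\le R$, $\|\beta_t\|\le R/n$ and $\|\xi_0\|=O(R)$.

Let $k:=\lfloor cn^{1/3}\rfloor$, where $c\le1$, and put $R_l:=(1+l/k)R$. We claim that $\|P_t\|\le R_l$ whenever step $t$ belongs to cycle $l\le k$. Suppose that this holds before step $t$. Then $\|r_j\|\le4R$ for $0\le j<t$, so each earlier forcing term in (5.5) is $O(R/n)$. Now

$$
\beta_t=\beta_0-(s_{t-1}+s_{t-1-n}+\cdots),
$$

where the sum runs over nonnegative indices. Expand this sum by (5.5), and apply (5.6) to the coefficient of $\xi_0$ and to that of each of the at most $kn$ forcing terms. Since $\sqrt\tau=O(1/n)$, we obtain

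$$
\|\beta_t\|=O(kR/n). \tag{5.8}
$$

Put $x:=P_{t-1}-\beta_t$ and $y:=P_{t-n}$. By (5.7), $P_t=x+u_t$ and $g_t=x-y$. If $\|x\|\le R_l-1$, the claim follows. Otherwise, since $\|y\|\le R_{l-1}$ and $R/k\ge2$,

$$
\|x\|^2-\|y\|^2\ge H^2,\qquad H:=R/\sqrt k\ge3n^{1/3}.
$$

In this case $g_t\ne0$, and (5.2) gives

$$
\frac{2\langle x,g_t\rangle}{d_t}=\frac{\|x\|^2-\|y\|^2+\|g_t\|^2}{d_t}\ge\frac{H^2+\|g_t\|^2}{2\|g_t\|+H}\ge\frac H2.
$$

The vector $x$ lies in the span of the earlier vectors, and $\|x\|^2\le R_l^2+O(k)$ by (5.8). Hence

$$
\|P_t\|^2=\|x\|^2+1-\frac{2\langle x,g_t\rangle}{d_t}\le R_l^2+O(k)-\tfrac32n^{1/3}.
$$

The implied constant does not depend on $c$. For small enough $c$, the right-hand side is at most $R_l^2$, which proves the claim.

It follows that $\|r_t\|\le4R$ for $t\le kn$. By (5.5), $\xi_t$ has norm $O(kR)$, and hence so do $a_t$ and $b_t$. Equation (5.3) now gives $\langle C,X\rangle\ge-O(k^2n)\ge-O(n^{5/3})$. □

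**Remark 5.2.** The proof uses the starting point only to bound $a_0$, $b_0$ and the partial sums of the initial vectors by $O(\sqrt n)$. By Kolmogorov's inequality, such bounds hold with probability at least $0.99$ for independent uniformly random unit vectors in any dimension. With that probability, and with adjusted constants, the theorem therefore also holds for the undamped Mixing method [15] at every rank.

**5.2. A logarithmic lower bound for the doubled problem.** The next result is the usual locality obstruction on expander graphs.

**Proposition 5.3.** *Consider any method for (3.1) that starts from $Z=I$, alternates between the two sides, and takes feasible row steps whose coefficient vectors are multiples of $\widehat Be_i$. It may choose its slacks and skip rows arbitrarily. For infinitely many $n$ there is an unweighted cubic graph on which it needs $\Omega(\log n)$ cycles before the matrix $X$ of Lemma 3.1 attains $99\%$ of the optimal relaxed cut value.*

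*Proof.* By [13], there are arbitrarily large connected bipartite cubic graphs whose adjacency matrices $C$ have all eigenvalues other than $\pm3$ in $[-2\sqrt2,2\sqrt2]$. The optimal relaxed cut value is $3n/2$.

After $k$ cycles, each vector is a combination of orthonormal vectors introduced at vertices within distance $2k$. Hence $X_{ij}=0$ when $i$ and $j$ are more than $4k$ apart, and so $\|X\|\le3\cdot16^k$. The eigenvalue $-3$ is simple, which gives $\langle C,X\rangle\ge-2\sqrt2\,n-3\|X\|$. The fraction of the optimum attained is therefore at most

$$
\frac{3+2\sqrt2}6+\frac{3\cdot16^k}{2n}.
$$

This is less than $0.99$ unless $16^k\ge n/100$. □

## 6. Conclusion.

The slow growth of the cycle count observed in [16] fails in the worst case for the original maxcut method. After doubling and locking, the same row steps reach any fixed relative accuracy on every graph with nonnegative weights in $O(\log^4n)$ cycles, and some graphs require $\Omega(\log n)$. Locking also gives a polylogarithmic bound for penalized matrix completion at fixed $\kappa$ and fixed accuracy.

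The constants and exponents have not been optimized, and we make no claim about the practical speed of the stated parameter choices. We have not determined the exact power of $\log n$, or whether locking is still necessary once the problem has been doubled.
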